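# The Price of Guaranteeing Several Error Rates by Refusing to Predict

Claude

*Autonomous unpublished manuscript*

## Abstract

SafePredict guarantees one error rate on arbitrary data by refusing some predictions of a base algorithm. We determine what it costs to guarantee several, such as the false positive and false negative rates. Suppose the base algorithm meets all targets, with a margin, from an unknown time $t_0$ on. We give a meta-algorithm that enforces any finite set of targets on every sequence and, in this case, eventually stops refusing. The optimal number of refusals is $t_0^{\kappa}$, up to lower-order terms in the exponent. We prove a dichotomy: $\kappa=1$ at every margin if and only if the targets admit no Simpson's paradox. Otherwise, under a mild nondegeneracy condition, $\kappa$ grows like the inverse of the margin. We compute $\kappa$ exactly for every pair of targets and in the limit of many unrelated losses. The lower bounds apply to every asymptotically valid meta-algorithm.

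## 1 Introduction

A prediction system used in a risk-critical application can protect its users by declining to answer. SafePredict [1] shows that this option alone gives a guarantee without statistical assumptions. On every data sequence, the error rate of its emitted predictions is asymptotically at most a target. If the base predictor eventually beats the target, only finitely many predictions are refused.

Correctness is seldom a single number. A diagnostic test must be both sensitive and specific, and a text generator must limit several kinds of harmful output. Stacking one copy of SafePredict per requirement does not settle the matter, because each layer changes the set of predictions that the earlier layers certified.

We show that the difficulty is inherent, and we measure it. Think of each requirement as an account that good predictions fill and errors drain. Suppose the data alternate between conditions that each violate one requirement. Predicting then only converts one balance into another. A base predictor that has always predicted can hold balances of order $t_0$, while a valid meta-algorithm holds balances of order one. The time needed to catch up is determined by the exchange rates.

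### 1.1 Prior Work

The reject option goes back to Chow [2]. The closest work is SafePredict, whose model and notion of validity we extend. Its scalar guarantee is related to algorithms that lose almost nothing against a default expert [3], [4]. Later work controls a single error rate on selected rounds through adaptive thresholds [5], or through resource allocation with i.i.d. arrivals [6]. Simultaneous control of several risks by abstention or filtering has been studied for batch samples [7]–[9].

For adversarial data, low regret can be incompatible with a long-run constraint [10], with equalized odds [11], or with a bound on a secondary loss [12]. These results concern competition with the best expert in hindsight. Other results secure a fraction of the optimal reward, provided that in every round some action strictly satisfies all constraints; see [13] and its references. A refusal satisfies our constraints only with equality, so that fraction is zero on our hard sequences. To our knowledge, the number of refusals needed for several constraints has not been determined before.

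We borrow several tools. Spending accumulated error allowance is the idea of alpha-investing [14]. The minimax step in Lemma 3.4 follows the potential-based approach to Blackwell approachability [15], [16]. The function $\mu$ in Section 4.1 is a version of von Neumann's growth model [17]. Category arguments have been used before in the testing of forecasters [18].

### 1.2 Contributions

1. **Feasibility.** Any finite set of error rates can be guaranteed within one excess error each, with finitely many refusals when the base predictor has a margin (Corollary 3.5).
2. **A dichotomy.** Nearly linear refusal counts are possible at every margin exactly when no mixture of violating populations strictly satisfies all targets (Theorem 4.4).
3. **Exact exponents.** We find the optimal exponent for every pair of constraints (Theorem 4.5) and in the limit of many unrelated losses (Theorem 4.6). One algorithm attains these exponents without knowing the margin or $t_0$.
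4. **Sensitivity and specificity.** With error targets of 5%, and the margin that 4% error gives on balanced classes, the optimal number of refusals is about $t_0^{3.1}$. If a class may become rare, no bound in terms of $t_0$ exists (Theorem 5.1).

Section 2 sets up the problem and Section 3 presents the algorithm. Section 4 proves optimality, Section 5 treats examples, and Section 6 concludes.

### 1.3 Notation

Superscripts index coordinates, vector inequalities hold coordinatewise, and $\min R$ is the smallest coordinate of $R$.

| Notation | Description | Section |
|---|---|---|
| $\epsilon,\gamma,\delta$ | Target, margin, and $\delta=\epsilon-\gamma$ | 2.1 |
| $w_t,\ T^*$ | Probability of predicting, and $\sum_{t\le T}w_t$ | 2.1 |
| $v_t$ | Surplus vector of round $t$ | 2.1 |
| $S_T,\ S_T^*$ | $\sum_{t\le T}v_t$ and $\sum_{t\le T}w_tv_t$ | 2.1 |
| $\kappa(\gamma)$ | Optimal refusal exponent | 2.1 |
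| $\gamma^*$ | Simpson margin | 2.2 |

## 2 Problem Setup and Background

### 2.1 Problem Formulation

In round $t$ the base predictor suffers a loss vector $l_t\in[0,1]^d$. Each coordinate has target $\epsilon\in(0,1)$; unequal targets reduce to this case by affine rescaling. The *surplus* is $v_t=\epsilon\mathbf 1-l_t$.

The object and the proposed prediction may restrict which surpluses are possible. A *specification* is a finite family $\mathcal K$ of nonempty compact subsets of $[\epsilon-1,\epsilon]^d$. In each round the meta-algorithm $M$ does the following:

1. It observes a set $K_t\in\mathcal K$.
2. It predicts with probability $w_t$ and refuses otherwise.
3. It observes $v_t\in K_t$.

The sequence $(K_t,v_t)$ is arbitrary, and $w_t$ may depend on private randomness. We use two running examples.

- **Unrelated losses.** The only set is $[\epsilon-1,\epsilon]^d$. For $d=1$ this is the setting of [1].
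- **Sensitivity and specificity.** For class $c\in\{0,1\}$, let $v_t^c=\mathbb 1[y_t=c](\epsilon-\mathbb 1[\hat y_t\ne c])$. The base prediction $\hat y_t=1$ gives $K_t=\{(\epsilon-1,0),(0,\epsilon)\}$, and $\hat y_t=0$ gives the mirror image.

**Definition 2.1.** $M$ is *valid* if, on every sequence and almost surely, either $T^*$ stays bounded or $\liminf_T\min S_T^*/T^*\ge0$. It is *strongly valid* if $S_T^*\ge-\mathbf 1$ always.

**Definition 2.2.** Let $0<\gamma<\epsilon$. A sequence is *$(\gamma,t_0)$-correct* if $S_t\ge\gamma t\mathbf 1$ for all $t\ge t_0$. Let $N_M(\gamma,t_0)$ be the supremum of $\mathbb E\sum_{t\ge1}(1-w_t)$ over these sequences, or zero if there are none. Define

$$
\kappa_M(\gamma)=\limsup_{t_0\to\infty}\frac{\log\big(t_0+N_M(\gamma,t_0)\big)}{\log t_0},
\qquad
\kappa(\gamma)=\inf_{M\text{ valid}}\kappa_M(\gamma).
$$

Correctness says that every running average loss is at most $\delta=\epsilon-\gamma$ from time $t_0$ on. For $d=1$, this is the hypothesis behind the finite refusal theorem of [1]. By definition, $\kappa\ge1$.

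### 2.2 Regimes and Simpson's Paradox

A *regime* is a point of $\operatorname{conv}K$ for some $K\in\mathcal K$. It is the mean of a finitely supported distribution on $K$, so it describes a stationary stretch of data. A regime is *violating* if it has a negative coordinate. With $\mathcal V$ the set of violating regimes, the *Simpson margin* is

$$
\gamma^*=\sup\{\min p:\ p\in\operatorname{conv}\mathcal V\}.
$$

We have $\gamma^*>0$ exactly when populations that each fail the specification can be pooled into one that strictly passes. We call this a *Simpson's paradox*, after [19]. It cannot occur for $d=1$.

## 3 Reliable Prediction under Several Constraints

The algorithm alternates between two modes. In *probation*, it runs small betting rules that try to accumulate surplus. Once they succeed, it spends the surplus on a *ramp* that raises the prediction probability to one.

**Definition 3.1.** A *seed* has an order $q>1$, a margin $\gamma>0$, a slack $\eta\in[0,1]$ and a constant $C\ge1$. It can be planted at the end of any round $s\ge C$. It is *alive* at time $t\ge s$ if $S_r\ge\gamma r\mathbf 1$ for all $s\le r\le t$.

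In round $t>s$, having seen $K_t$, the seed chooses a stake $u_t\ge0$, which is zero unless it is alive at $t-1$. Its capital is

$$
R_s=\mathbf 1,\qquad R_t=R_{t-1}+u_t(v_t+\eta\mathbf 1).
$$

On every sequence it must satisfy:

- **(S1)** $u_t\le C\min R_{t-1}/t$.
- **(S2)** If it is alive at $t$, then $\min R_t\ge(t/s)^q/C$.

Since $t>C$, (S1) keeps the capital positive.

A *schedule* specifies, for each $k\ge1$, a set $\mathcal G_k$ of at most $k$ seeds, each with constant at most $k$. We require the largest slack in $\mathcal G_k$ to tend to zero.

> **Algorithm 1: Probation and Ramp**
>
> Start in probation, with no seeds and capital $Z=0$.
>
> *In probation*, $w_t$ is the weighted sum of the seeds' stakes, and $Z_t$ is the weighted sum of their capitals.
>
> *In a ramp* started at time $\tau$, with $k=\lfloor\log_2\tau\rfloor$, use
> $$w_t=r_t:=\min\Big\{1,\ \frac1{2k}(t/\tau)^{1/\sqrt k}\Big\},\qquad Z_t=Z_{t-1}+w_tv_t.$$
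>
> At the end of each round $t\ge2$, with $k=\lfloor\log_2t\rfloor$, do the following in order.
>
> 1. If in a ramp and $\min Z_t<1$, set $Z_t=0$ and return to probation.
> 2. If in probation and $t=2^k$, plant each seed of $\mathcal G_k$ with weight $1/(k^2(k+1))$.
> 3. If in probation and $\min Z_t\ge t/k$, remove all seeds, keep $Z_t$, and start a ramp.

If round $t+1$ is played in probation, (S1) and Step 3 give $w_{t+1}\le k\min Z_t/(t+1)<1$. So $w_t$ is always a probability.

### 3.1 Validity

**Theorem 3.1.** Algorithm 1 is valid. If all slacks are zero, it is strongly valid.

*Proof.* The capital $Z_t$ is always nonnegative, because seed capitals are positive and every ramp round begins with $Z\ge\mathbf 1$. It changes by $w_tv_t$, by slack terms, by planting, and by discarding nonnegative vectors. The total planted weight is at most $\sum_k1/(k(k+1))=1$. Hence

$$
\min S_T^*\ge-1-\sum_{\text{planted seeds}}(\text{slack})\cdot(\text{weighted stake up to }T).
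$$

This proves the second claim.

Each planted seed stakes in only finitely many rounds. Indeed, if it stayed alive and were never removed, (S2) would trigger Step 3. For any $\eta>0$, only finitely many planted seeds have slack above $\eta$. On each sequence, therefore, $\min S_T^*+\eta T^*$ is bounded below. ∎

### 3.2 Efficiency

**Theorem 3.2.** Suppose that, for all large $k$, $\mathcal G_k$ contains a seed of order at least $q>1$ and margin at most $\gamma$. Then, uniformly over $(\gamma,t_0)$-correct sequences,

$$
w_t=1\qquad\text{for all }t\ge t_0^{\,q/(q-1)+o(1)}.
$$

*Proof.* We first show that, for large $t_0$, no ramp ends at a time $T\ge t_0$. Consider a ramp started at $\tau<T$. Let $k=\lfloor\log_2\tau\rfloor$, $\beta=1/\sqrt k$ and $r_\tau=1/(2k)$.

If $\beta>\gamma$, then $\tau$ and $\sum_{t>\tau}(1-r_t)$ are bounded in terms of $\gamma$. So $\min Z_T\ge\gamma T-O(1)\ge1$.

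If $\beta\le\gamma$, fix a coordinate $i$ and put $X_t=S_t^i-\gamma t$. Then $X_t\le t$ for every $t$, and $X_T\ge0$. The inequality $(1+x)^\beta\le1+\beta x$ gives $0\le(r_t-r_{t-1})(t-1)\le\beta r_t$. Summation by parts yields

$$
\sum_{t=\tau+1}^Tr_t(v_t^i-\gamma)
=r_TX_T-r_\tau X_\tau-\sum_{t=\tau+1}^T(r_t-r_{t-1})X_{t-1}
\ge-\frac{\tau}{2k}-\beta\sum_{t=\tau+1}^Tr_t.
$$

Since $Z_\tau^i\ge\tau/k$, we get $Z_T^i\ge\tau/(2k)\ge1$.

Now let $s=2^k$ be the first power of two with $s\ge t_0$. Either a ramp is running at time $s$, or a suitable seed is planted and stays alive. In the second case, (S2) gives

$$
\min Z_t\ge\frac{(t/s)^q}{2k^4}
$$

until a ramp starts. In both cases a ramp that never ends starts at some time $\tau\le t_0^{q/(q-1)+o(1)}$. It reaches probability one by time $\tau(2\log_2\tau)^{\sqrt{\log_2\tau}}=\tau^{1+o(1)}$. ∎

### 3.3 Choosing the Seeds

The first construction works for every specification.

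**Lemma 3.3.** If $q>1$ and $(1-\delta)^q>1-\epsilon$, there is a seed of order $q$, margin $\gamma=\epsilon-\delta$ and slack zero.

*Proof.* If alive at $t-1$, stake $u_t=(t^q-(t-1)^q)/s^q$. At a time $t$ when the seed is alive, each cumulative loss is at most $\delta t$. Since $qx^{q-1}$ is increasing,

$$
\sum_{r\le t}(r^q-(r-1)^q)\,l_r^i\le\int_{(1-\delta)t}^tqx^{q-1}\,dx=\big(1-(1-\delta)^q\big)t^q.
$$

Hence $R_t^i\ge1-\epsilon+c(t/s)^q$, where $c=(1-\delta)^q-(1-\epsilon)>0$. This gives (S2). Together with $u_t\le qt^{q-1}/s^q$, it also gives (S1). ∎

The second construction exploits the geometry of the specification.

**Lemma 3.4.** Fix $q>1$, $\gamma>0$, $\eta\in[0,1]$, positive numbers $c_1,\dots,c_d$, and a row-stochastic $d\times d$ matrix $A$. Define

$$
f_\gamma(y,p)=\sum_ic_iy_i\big((Ap)^i-\gamma\big),\qquad
g(y,p)=\sum_ic_iy_i^q(p^i+\eta).
$$

Suppose that, for every regime $p$ and every $y\in[0,1]^d$ with $\max_iy_i=1$,

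$$
g(y,p)\le0\quad\Longrightarrow\quad f_\gamma(y,p)<0.\tag{1}
$$

Then there is a seed of order $q$, margin $\gamma$ and slack $\eta$.

*Proof.* The pairs $(y,p)$ form a compact set, so (1) still holds for some $\gamma'\in(0,\gamma)$. Write $f=f_{\gamma'}$. On the compact set where $f\ge0$ we have $g>0$, so $f/g$ is bounded there by some $\Omega\ge0$. Thus every pair $(y,p)$ has an $\omega\in[0,\Omega]$ with $f-\omega g\le0$.

This expression is affine in $p$ and in $\omega$ separately. By the minimax theorem, for every $y$ and $K\in\mathcal K$ there is a single $\omega\in[0,\Omega]$ with

$$
f(y,v)-\omega g(y,v)\le0\qquad\text{for all }v\in K.\tag{2}
$$

Let $\nu=q/(q-1)$, and define

$$
Y_t=AS_t-\gamma't\mathbf 1,\qquad
\Phi_t=\sum_ic_i(Y_t^i)^\nu(R_t^i)^{1-\nu}.
$$

While the seed is alive, $(\gamma-\gamma')t\le Y_t^i\le t$. If it is alive at $t-1$, put

$$
x_i=Y_{t-1}^i/R_{t-1}^i,\qquad \bar x=\max_ix_i,\qquad y_i=(x_i/\bar x)^{\nu-1}.
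$$

Take $\omega$ from (2) for $K_t$, and stake $u_t=q\omega/\bar x$.

For every $i$ we have $u_t\le q\Omega R_{t-1}^i/Y_{t-1}^i$, which gives (S1). The relative changes of $R^i$ and $Y^i$ in round $t$ are therefore $O(1/t)$. They are at most $1/2$ if the seed's constant, and hence $s$, is large enough.

Since $(\nu-1)q=\nu$, Taylor's theorem gives

$$
\begin{aligned}
\Phi_t-\Phi_{t-1}
&\le\sum_ic_i\Big[\nu x_i^{\nu-1}\big((Av_t)^i-\gamma'\big)-(\nu-1)x_i^\nu u_t(v_t^i+\eta)\Big]+O(t^{-2})\Phi_{t-1}\\
&=\nu\bar x^{\nu-1}\big[f(y,v_t)-\omega g(y,v_t)\big]+O(t^{-2})\Phi_{t-1}.
\end{aligned}
$$

The last bracket is nonpositive by (2), and $\sum t^{-2}$ converges. So $\Phi_t=O(\Phi_s)=O(s^\nu)$ while the seed is alive. Looking at the $i$th term of $\Phi_t$, we find that $(R_t^i)^{\nu-1}$ is at least a constant times $(t/s)^\nu$. This is (S2). ∎

For each rational pair $(q,\gamma)$ to which Lemma 3.3, or Lemma 3.4 with $\eta=0$, applies, fix one resulting seed. Enumerate these seeds. In the *standard schedule*, $\mathcal G_k$ consists of those among the first $k-1$ whose constants are at most $k$.

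The hypotheses of both lemmas survive a small decrease of $\gamma$, so the restriction to rational margins loses nothing. Theorems 3.1 and 3.2 and Lemma 3.3 now give the following.

**Corollary 3.5.** For every specification, Algorithm 1 with the standard schedule is strongly valid. Simultaneously for all $\gamma\in(0,\epsilon)$, its refusal exponent is at most

$$
\kappa_\infty(\gamma)=\left(1-\frac{\log(1-\delta)}{\log(1-\epsilon)}\right)^{-1}.
$$

This bound does not depend on $d$, and it is $O(1/\gamma)$ for fixed $\epsilon$.

## 4 The Optimal Number of Refusals

### 4.1 A Lower Bound from Change Points

Let $p_1,\dots,p_m$ be violating regimes, with indices read modulo $m$. For $a\in\mathbb R_{\ge0}^m$ and $z\in(0,1)$, define

$$
W_j(a,z)=\sum_{h\ge0}z^ha_{j-h}p_{j-h},\qquad
H_j(a,z)=\sum_{h\ge0}z^ha_{j-h},
$$

$$
\mu(z)=\max_{a:\ \sum_ja_j=1}\ \min_{i,j}\ \frac{W_j^i(a,z)}{H_j(a,z)}.
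$$

The continuous function $\mu$ is the best margin that can be sustained by cycling through the regimes with phase lengths proportional to $a_jz^{-j}$.

**Theorem 4.1.** Suppose $0<z_0<z_1<1$, $\mu(z_0)<0$ and $\mu(z_1)>\gamma$. Put $\theta=\log z_1/\log z_0$. For every valid $M$ there is $c_M>0$ such that

$$
N_M(\gamma,t_0)\ge c_M\,t_0^{1/(1-\theta)}\qquad\text{for all large }t_0.
$$

Validity promises no rate of convergence, so we first extract a uniform guarantee from it.

**Lemma 4.2.** Let $F_T$ be real random variables, each determined by the first $T$ rounds and the randomness of $M$. Suppose $\sup_TF_T<\infty$ almost surely on every sequence. Then there are a finite prefix $\sigma$ and a number $B$ such that $\Pr(\sup_TF_T>B)\le1/8$ on every sequence extending $\sigma$.

*Proof.* Give the set of sequences the product of discrete topologies, which is completely metrizable. For each positive integer $B$, let $E_B$ be the set of sequences that satisfy the inequality. If the inequality fails, it already fails for a maximum over finitely many $T$. So $E_B$ is closed. These sets cover the space, and by Baire's theorem one of them contains all extensions of some prefix. ∎

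We also use a standard concentration bound.

**Lemma 4.3.** Let $\xi_t\in[0,1]$ be adapted, with conditional means $m_t$. Let $0<\eta\le1$ and $x>0$. With probability at least $1-2e^{-x}$,

$$
\Big|\sum_{t\le T}(\xi_t-m_t)\Big|\le\eta\sum_{t\le T}m_t+\frac x\eta\qquad\text{for all }T.
$$

*Proof.* Since $e^u\le1+u+u^2$ for $|u|\le1$, both processes $\exp\big(\pm\eta\sum(\xi_t-m_t)-\eta^2\sum m_t\big)$ are supermartingales starting at one. By Ville's maximal inequality, each exceeds $e^x$ with probability at most $e^{-x}$. ∎

*Proof of Theorem 4.1.* Choose $\gamma''\in(\gamma,\mu(z_1))$. Choose $\eta>0$ with $2\eta\le\gamma''-\gamma$ and $4\eta\le|\mu(z_0)|$. Apply Lemma 4.2 to $F_T=-\min S_T^*-\eta T^*$. Let $a$ attain $\mu(z_1)$.

After the prefix $\sigma$, run phases $j=1,2,\dots$. Phase $j$ consists of $\lfloor na_jz_1^{-j}\rfloor$ independent rounds from regime $p_j$, where $n$ is a large integer. All constants below are independent of $n$.

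Apply Lemma 4.3 to each $l_t^i$ and each $w_tl_t^i$, with $x=\log(32d)$. With probability at least $3/4$, all these bounds hold and $\sup_TF_T\le B$. We work on this event.

*The base predictor is correct.* Over the first $J$ phases, the expected sum of $v_t-\gamma''\mathbf 1$ is

$$
nz_1^{-J}\big(W_J(a,z_1)-\gamma''H_J(a,z_1)\mathbf 1\big)+O(n+J).
$$

This is nonnegative for all $J\ge J_0$, where $J_0$ is a constant. The expectation is linear in time within each phase, so it stays nonnegative after phase $J_0$. By concentration, the sequence is $(\gamma,C_1n)$-correct for some constant $C_1$. After enlarging $J_0$, the first $J\ge J_0$ phases also contain at least $c_1nz_1^{-J}$ rounds, with $c_1>0$.

*The meta-algorithm predicts little.* Let $U_j$ be the sum of $w_t$ over phase $j$. The bound on $F_T$ and concentration give

$$
\sum_{j\le r}U_j(p_j+2\eta\mathbf 1)\ge-B'\mathbf 1\qquad\text{for all }r\ge1,\tag{3}
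$$

where $B'=B+O(1+|\sigma|)$.

Fix $J$ and replace $U_j$ by zero for $j>J$. This preserves (3). For each residue $e$ modulo $m$, put $b_e=\sum_{j\equiv e}z_0^jU_j$. Multiply (3) by $z_0^r$ and sum over $r\equiv e$ to get

$$
W_e(b,z_0)+2\eta H_e(b,z_0)\mathbf 1\ge-\frac{B'}{1-z_0}\mathbf 1.
$$

By the definition of $\mu$, some pair $(i,e)$ has $W_e^i(b,z_0)\le-4\eta H_e(b,z_0)$. Moreover, $H_e(b,z_0)\ge z_0^m\sum_jz_0^jU_j$. Hence $\sum_jz_0^jU_j\le C_2B'$, and so

$$
\sum_{j\le J}U_j\le C_2B'z_0^{-J}.\tag{4}
$$

Take the largest $J$ with $2C_2B'z_0^{-J}\le c_1nz_1^{-J}$. Then $(z_1/z_0)^J$ is of order $n$, and $J\ge J_0$ for large $n$. The sum of $1-w_t$ over these phases is at least $c_1nz_1^{-J}/2$, which is of order $n^{1/(1-\theta)}$.

By Fubini's theorem, our event has probability at least $3/4$ conditionally on some fixed data sequence. Taking $n=\lfloor t_0/C_1\rfloor$ completes the proof. ∎

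Only $O(\log t_0)$ change points are needed to force these refusals.

### 4.2 The Dichotomy

**Theorem 4.4.** The following hold for every specification.

- **(a)** If $\gamma>\gamma^*$, then $\kappa(\gamma)=1$.
- **(b)** If $\gamma<\gamma^*$, then $1<\kappa(\gamma)<\infty$.
- **(c)** If $\gamma^*>0$ and no $K\in\mathcal K$ lies in a hyperplane $\{v^i=0\}$, then $\kappa(\gamma)=\Theta(1/\gamma)$ as $\gamma\downarrow0$.

*Proof.* (a) By the minimax theorem, there is a probability vector $\lambda$ with $\lambda\cdot p\le\gamma^*$ for all $p\in\mathcal V$. In Lemma 3.4, let every row of $A$ equal $\lambda$ and let all $c_i=1$. For an integer $j\ge2$, take order $j$, slack $1/j$ and margin $\max(\gamma^*,0)+1/j$.

If $g(y,p)\le0$, then $p$ is violating, so $\lambda\cdot p$ is below this margin. Thus (1) holds, and we obtain a seed $G_j$.

Add to the standard set $\mathcal G_k$ the seed $G_j$ with the largest $j\le k$ whose constant is at most $k$, if there is one. This $j$ tends to infinity with $k$. Theorem 3.1 gives validity, and Theorem 3.2 applies with every $q$.

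(b) Choose violating regimes and a probability vector $a$ with $\min\sum_ja_jp_j>\gamma$. As $z\uparrow1$, every $W_j/H_j$ tends to this mixture. So $\mu(z)>\gamma$ for $z$ near one.

Each $p_j$ has a coordinate at most $-c$, for a common $c>0$. Given any probability vector $a$, choose $j$ with $a_j$ largest. That coordinate of $W_j(a,z)$ is at most $a_j(-c+z/(1-z))$. So $\mu(z)<0$ for $z$ near zero. Now apply Theorem 4.1 and Corollary 3.5.

(c) Choose violating regimes with a strictly positive mixture. By the hypothesis, we may perturb them so that, in addition, none has a zero coordinate. By the proof of (b), $z_*=\min\{z:\mu(z)\ge0\}$ exists in $(0,1)$.

Let $a$ attain $\mu(z_*)$, and write $W_j^*=W_j(a,z_*)\ge0$. We have

$$
a_jp_j=W_j^*-z_*W_{j-1}^*.
$$

If one coordinate vanished in all the $W_j^*$, it would vanish in every $a_jp_j$, which is impossible. Hence $\sum_{j=1}^mW_j^*$ is strictly positive.

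The same identity gives, for $z>z_*$,

$$
W_j(a,z)=W_j^*+(z-z_*)\sum_{h\ge1}z^{h-1}W_{j-h}^*.
$$

Since $H_j\le1/(1-z)$, there is $c>0$ with $\mu(z)\ge c(z-z_*)$ for $z$ slightly above $z_*$. Apply Theorem 4.1 with $z_1=z_*+2\gamma/c$ and $z_0\uparrow z_*$. Then $1-\theta=O(\gamma)$. The matching upper bound is Corollary 3.5. ∎

### 4.3 Two Constraints

Let $d=2$. Let $\mathcal V_1$ be the set of regimes with $p^1<0$ and $p^2>\gamma$. For $p\in\mathcal V_1$ and $x\in\{0,\gamma\}$, define the *exchange rate*

$$
\rho_x(p)=\frac{p^2-x}{x-p^1}.
$$

Define $\mathcal V_2$ and its rates by swapping the coordinates. For $p\in\mathcal V_1$ and $p'\in\mathcal V_2$, write $\Pi_x=\rho_x(p)\rho_x(p')$ for the gain of a round trip.

**Theorem 4.5.** For every specification with two constraints,

$$
\kappa(\gamma)=\frac1{1-\theta},\qquad
\theta=\sup_{p,p':\ \Pi_\gamma>1}\frac{\log\Pi_\gamma}{\log\Pi_0},
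$$

with $\theta=0$ if there is no such pair. The strongly valid algorithm of Corollary 3.5 attains this exponent for all $\gamma$ simultaneously.

*Proof.* Every rate satisfies $\rho_0\ge(1+\gamma)\rho_\gamma$ and $\rho_\gamma\le1/\gamma$. In particular, $\theta<1$.

*Lower bound.* Use the cycle $(p,p')$, where $\Pi_\gamma>1$. For $x\in\{0,\gamma\}$, write $p-x\mathbf 1=(-\alpha,\beta)$ and $p'-x\mathbf 1=(\beta',-\alpha')$. The four inequalities $W_j^i\ge xH_j$ reduce to

$$
za_2\beta'\ge a_1\alpha,\qquad za_1\beta\ge a_2\alpha',
$$

since these imply the other two. They are solvable exactly when $z^2\Pi_x\ge1$, and strictly solvable when $z^2\Pi_x>1$. Apply Theorem 4.1 with $z_0\uparrow\Pi_0^{-1/2}$ and $z_1\downarrow\Pi_\gamma^{-1/2}$.

*Upper bound.* Fix a rational $q>1$ with $q\theta<1$. For every pair $(p,p')$,

$$
\frac{\Pi_\gamma^q}{\Pi_0}\le
\begin{cases}
\Pi_0^{\,q\theta-1}\le(1+\gamma)^{2(q\theta-1)},&\text{if }\Pi_\gamma>1,\\
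\Pi_\gamma/\Pi_0\le(1+\gamma)^{-2},&\text{if }\Pi_\gamma\le1.
\end{cases}
$$

Let $m_i=\sup_{\mathcal V_i}\rho_\gamma^q/\rho_0$, or zero if $\mathcal V_i$ is empty. These numbers are finite, and $m_1m_2<1$. Choose $c>0$ with $m_1<c^{1-q}$ and $m_2<c^{q-1}$.

We verify (1) with $A=I$, $\eta=0$ and $(c_1,c_2)=(1,c)$. Suppose instead that $g\le0\le f_\gamma$.

Since $f_\gamma\ge0$, some coordinate has $y_j>0$ and $p^j\ge\gamma$. Since $g\le0$, the other has $y_i>0$ and $p^i<0$. Then $f_\gamma\ge0$ forces $p^j>\gamma$, so $p\in\mathcal V_i$.

If $i=1$, the two inequalities read

$$
(y_1/y_2)^q\ge c\rho_0(p),\qquad y_1/y_2\le c\rho_\gamma(p).
$$

They imply $m_1\ge c^{1-q}$, a contradiction. If $i=2$, they likewise imply $m_2\ge c^{q-1}$.

Lemma 3.4 and Theorem 3.2 bound the exponent by $q/(q-1)$. Let $q\uparrow1/\theta$, where $1/0=\infty$. ∎

### 4.4 Many Constraints

**Theorem 4.6.** For $d$ unrelated losses, $\kappa(\gamma)=1$ if $\delta<\epsilon/d$, and $\kappa(\gamma)>1$ if $\delta>\epsilon/d$. For fixed $\epsilon$ and $\gamma$, the exponent $\kappa(\gamma)$ tends to $\kappa_\infty(\gamma)$ as $d\to\infty$.

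*Proof.* The mean losses of a violating regime sum to more than $\epsilon$, so $\gamma^*\le\epsilon-\epsilon/d$. Let $e_j$ be the $j$th unit vector. Averaging the regimes $\epsilon\mathbf 1-xe_j$ and letting $x\downarrow\epsilon$ shows equality. Theorem 4.4 gives the first two claims.

For the limit, use the cycle $p_j=\epsilon\mathbf 1-e_j$, $j=1,\dots,d$. Uniform $a$ gives

$$
\mu(z)\ge\epsilon-\frac{1-z}{1-z^d}.
$$

So any fixed $z_1\in(1-\delta,1)$ has $\mu(z_1)>\gamma$ for large $d$.

For arbitrary $a$, take $j$ with $a_j$ largest. Then

$$
W_j^j\le\epsilon H_j-a_j\le a_j\Big(\frac{\epsilon}{1-z}-1\Big).
$$

So $\mu(z_0)<0$ whenever $z_0<1-\epsilon$. Apply Theorem 4.1, let $d\to\infty$, and then let $z_0\uparrow1-\epsilon$ and $z_1\downarrow1-\delta$. Corollary 3.5 matches the resulting bound. ∎

When $\delta<\epsilon/d$, one can enforce the single requirement that the *sum* of the losses averages at most $\epsilon$. Theorem 4.6 shows that this union bound marks the exact threshold for nearly linear refusal counts.

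## 5 Examples

### 5.1 Explicit Exponents

**Overlapping subgroups.** Suppose one loss $l$ must average at most $\epsilon$ within each of several groups, and membership is visible before predicting. Then $v^i=(\epsilon-l)\,\mathbb 1[\text{group }i]$. A violating regime has no positive coordinate. Hence $\gamma^*\le0$ and $\kappa=1$, however the groups overlap.

**Symmetric pairs.** Suppose $d=2$ and the specification is invariant under swapping the coordinates. Let $\theta_1$ be the supremum of $\log\rho_\gamma/\log\rho_0$ over regimes with $\rho_\gamma>1$, or zero if there are none. Every regime in $\mathcal V_1\cup\mathcal V_2$ satisfies $\log\rho_\gamma\le\theta_1\log\rho_0$. Adding two such inequalities gives $\theta\le\theta_1$, and mirror pairs give equality.

For two unrelated losses with $\epsilon\le1/2$, moving $p$ away from $(\gamma,\gamma)$ along a ray preserves $\rho_\gamma$ and decreases $\rho_0$. So we may take $p=(\epsilon-x,\epsilon)$. For $\delta>\epsilon/2$ this gives

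$$
\theta=\max_{\epsilon<x<2\delta}\frac{\log\big(\delta/(x-\delta)\big)}{\log\big(\epsilon/(x-\epsilon)\big)}.
$$

For sensitivity and specificity, let $x$ be the probability that a positive prediction is wrong. For $\gamma<\epsilon/2$,

$$
\theta=\max_{0<x<\epsilon-2\gamma}\ 
\log\frac{(1-x)\epsilon-\gamma}{x(1-\epsilon)+\gamma}\Big/\log\frac{(1-x)\epsilon}{x(1-\epsilon)}.
$$

The table gives $\kappa$, rounded, for a 5% target. Its last row uses the margin produced by the stated error rate on balanced classes, which is half the gap to the target.

| Error rate of the base predictor | 2.5% | 4% | 4.5% |
|---|---|---|---|
| One loss | 1 | 1 | 1 |
| Two unrelated losses | 1 | 1.8 | 3.2 |
| Many unrelated losses ($d\to\infty$) | 2.0 | 4.9 | 9.8 |
| Sensitivity and specificity | 1.5 | 3.1 | 5.9 |

### 5.2 Sensitivity and Specificity with Rare Classes

A positive margin forces both classes to occur with positive frequency. We now drop that requirement. Call $M$ *classwise valid* if Definition 2.1 holds for each class separately, with $T^*$ replaced by the sum of $w_t$ over that class. Strong validity implies classwise validity.

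**Theorem 5.1.** Let $M$ be classwise valid and let $0<\delta<\epsilon$. There is a constant $C$ such that, for all large $t_0$ and every $T\ge t_0$, some sequence has both of these properties:

1. The base predictor's false positive and false negative rates are at most $\delta$ at every time $t\ge t_0$.
2. With probability at least $3/4$, the efficiency of $M$ satisfies $T^*/T\le C/t_0$.

In particular, no function of $t_0$ bounds the number of refusals, however small $\delta$ is.

*Proof.* Fix $\epsilon'\in(\epsilon,1)$. Let $E_c$ and $Q_c$ be the running sums of $w_t$ over the wrong and the correct predictions on class $c$. Lemma 4.2 gives $\sigma$ and $B$ such that, on every extension of $\sigma$ and with probability at least $7/8$,

$$
(1-\epsilon')E_c\le\epsilon'Q_c+B\qquad\text{for both classes at all times}.\tag{5}
$$

Put $n=\lfloor(t_0-|\sigma|)/2\rfloor$. After $\sigma$, run three phases of lengths $n,n,T$, in which the base predictor outputs $1,0,1$ respectively. Its predictions are wrong independently, with probabilities

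$$
\pi_1=\pi_2=\frac\delta8,\qquad \pi_3=\frac{\delta n}{8T}.
$$

It makes no errors afterwards.

Apply Lemma 4.3 with $\eta=1/2$ to the weighted and unweighted errors of each phase. For a suitable constant $x$, these bounds and (5) hold together with probability at least $3/4$.

On this event, each class has at most $3\delta n/8+O(1)\le\delta n/2$ errors in total. Each class has at least $n/2$ members by the end of the second phase. This proves the first property.

Let $U_j$ be the sum of $w_t$ over phase $j$. The weighted errors in that phase total at least $\pi_jU_j/2-O(1)$. They all belong to a class that receives no correct prediction during the phase. Hence (5) gives

$$
U_j=O\Big(\big(1+\textstyle\sum_{i<j}U_i\big)\big/\pi_j\Big).
$$

So $U_1,U_2=O(1)$ and $U_3=O(T/n)$. Fubini's theorem supplies a fixed sequence. ∎

## 6 Conclusion

Refusals can enforce any finite list of error rates without assumptions on the data. Their cost depends on whether violating populations can be pooled into a compliant one. If they cannot, the number of refusals is nearly linear in the time the base predictor takes to become correct. If they can, every valid method pays a larger power of that time once the margin is small.

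We determined this power for all pairs of constraints and in the limit of many unrelated losses. These are worst-case results, and the upper bounds hide a factor $t_0^{o(1)}$. The exact exponent below the Simpson margin for a fixed $d\ge3$ remains open.
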